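# Counting non-parametric change-points that cannot be located

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ independent observations with at most $K$ distributional changes, each of size at least $\Delta\le1/4$, and with segments of length at least $\delta$. We show that, given these three bounds, the number of changes can be estimated with error $o(K)$ in regimes where $\delta\Delta^2\to0$ and no method locates the changes at a better rate than a fixed grid. For real-valued data and the Kolmogorov–Smirnov distance, we find the minimax risk up to constants in its exponent, and attain it with ranks. If $\Lambda=\log(K^2\delta/T)\ge1$, error $o(K)$ is achievable if and only if $\delta\Delta\to\infty$ and $\delta\Delta^2\Lambda\to\infty$. We then treat changes detectable on a Vapnik–Chervonenkis class with covering exponent $d$, assuming that $\Lambda\to\infty$ and that $\delta$ exceeds a fixed power of $\Lambda$. It suffices that $\delta\Delta^2\gg\Lambda^{-\min(1,3/d)}$, with an extra factor $(\log\Lambda)^6$ when $d\ge3$. Apart from that factor, the condition is necessary for half-spaces in $\mathbb R^d$. The problem thus has a critical dimension, equal to three.

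**Keywords:** Number of change-points; minimax risk; ranks; VC class; polynomial approximation.

## 1 Introduction

Change-point analysis asks how many changes a data sequence contains and where they are. The usual methods answer the first question by answering the second. This paper studies, without parametric assumptions, how far the first can be answered once the second no longer can.

Let $X_1,\dots,X_T$ be independent, with values in a measurable space, and let
$$X_t\sim F_j\quad\text{for } r_{j-1}<t\le r_j,\qquad 0=r_0<r_1<\dots<r_{N+1}=T. \tag{1}$$
The number $N$, the locations and the laws are unknown. A change is measured on a class $\mathcal D$ of sets by $\|F-G\|_{\mathcal D}=\sup_{A\in\mathcal D}|F(A)-G(A)|$. Half-lines give the Kolmogorov–Smirnov (KS) distance. We write $\delta$ and $\Delta$ for lower bounds on the segment lengths and on the sizes of the changes.

Carlstein [4] estimated a single change using mean-dominant norms, and Dümbgen [10] obtained optimal rates for seminorms dominated by a Vapnik–Chervonenkis (VC) class. For multiple changes, consistent methods include those of Zou et al. [23], Madrid Padilla et al. [16], and Anastasiou and Fryzlewicz [1]. The last of these is our starting point. Its rank-based procedure targets short spacings and weak changes, and its consistency theorem covers the range $\delta\Delta^2\ge C\log T$. Its authors also propose an extension to changes detectable on a VC class in a general space.

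Optimal detection conditions for Gaussian means are given in [20, 13], and [8] relaxes them in some regimes by controlling the false discovery rate. All these guarantees require the signal strength of each counted change to diverge. Hore and Ramdas [12] construct distribution-free lower confidence bounds on $N$, and show that useful upper bounds are impossible without further assumptions.

In parametric sequence models, non-zero effects can be counted without being identified [14, 5]. We develop such a theory for model (1), in which every segment has its own unknown law and every change may occur in a different one of infinitely many directions. The estimator sums local two-sample statistics that are individually very noisy, but whose expectations are close to the indicator that the two laws agree. On the line, the unknown directions cost only constants in the exponent of the risk. For half-spaces in four or more dimensions, they change the order of the threshold.

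Section 2 gives the method and the results, Section 3 covers computation and inputs, and Section 4 lists what remains open. Appendix A outlines the proofs, which are given in full in the supplement.

## 2 Methodology and Theory

### 2.1 Methodology

Suppose that $\delta\ge8$ and put $m=\lfloor\delta/8\rfloor$. Cut the sequence into $n=\lfloor T/(2m)\rfloor$ consecutive blocks of length $2m$. From block $i$, draw $m$ observations without replacement and in random order, and call this sample $Z_i$. For a possibly randomized two-sample statistic $W$, define
$$\hat N=\sum_{i=2}^{n-1}\big\{W(Z_i,Z_{i+1})-W(Z_{i-1},Z_{i+1})\big\}, \tag{2}$$
with fresh randomization in each evaluation.

Let $w(F,G)$ be the mean of $W$ on independent i.i.d. samples from $F$ and $G$. The blocks that straddle a change cancel from $\mathbb E\hat N$, and a change from $F$ to $G$ contributes exactly $w(G,G)-w(F,G)$. We therefore want $w(G,G)\approx1$, and $w(F,G)\approx0$ whenever $\|F-G\|_{\mathcal D}\ge\Delta$. When $m\Delta^2$ is small, such a statistic must take values far outside $[0,1]$, and the difficulty is to control its variance.

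**The contrast function.** Given independent copies $\xi_1,\dots,\xi_{2J}$ of a random vector, set $a_0=1$, $v_0=\xi_1/2$ and, for $1\le j<J$,
$$a_j=a_{j-1}-\langle\xi_{2j},v_{j-1}\rangle,\qquad v_j=v_{j-1}+a_j\xi_{2j+1}.$$
The contrast is
$$Q_J=\frac1{J^2}\sum_{|j|<J}(J-|j|)\,a_{|j|}. \tag{3}$$
The recursion is the leapfrog scheme for a harmonic oscillator, with the frequency replaced by a new unbiased estimate at each step. Provided that $|\mathbb E\xi|\le1$, the mean of $Q_J$ is one if $\mathbb E\xi=0$, and is small if $J|\mathbb E\xi|$ is large.

Our statistic $W$ is a product of such contrasts over a range of resolutions of the sample space. On the line, the vectors $\xi$ compare the two samples on cells defined by order statistics (Lemmas 4 and 5). For a VC class, they compare the samples along a chain of empirical nets (Lemma 6).

### 2.2 Theoretical behaviour of the estimator

Throughout, $T,\delta,K$ are positive integers with
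$$T\ge3\delta,\qquad 2\le K\le T/\delta,\qquad\text{and}\qquad 0<\Delta\le1/4 .$$
Let $\mathcal P$ be the set of models (1) with $N\le K$, all segment lengths at least $\delta$, and $\|F_{j+1}-F_j\|_{\mathcal D}\ge\Delta$ for every $j$. Write
$$\mathcal R=\inf_{\tilde N}\sup_{\mathcal P}\mathbb E|\tilde N-N|,\qquad M=\frac T\delta,\qquad \eta=\delta\Delta^2,\qquad \Lambda=\max\Big\{0,\log\frac{K^2}M\Big\},$$
where the infimum is over all estimators.

**Theorem 1.** *For real-valued data and the KS distance, there are absolute constants $c,C>0$ such that*
$$c\min\big\{K,\,(K\vee\sqrt M)e^{-C\psi}\big\}\ \le\ \mathcal R\ \le\ C\min\big\{K,\,(K\vee\sqrt M)e^{-c\psi}\big\},$$
*where*
$$\psi=\eta+\min\big\{\delta\Delta,\sqrt{\eta\Lambda}\big\}.$$
*The upper bound is attained using only the ranks, with ties broken at random.*

No continuity or moment condition is imposed. If $M\to\infty$ and $\eta$ is a large multiple of $\log M$, then $\mathcal R\to0$ and rounding recovers $N$ exactly. If $K\le\sqrt M$, an error of $o(K)$ requires $\eta\to\infty$. If instead $\Lambda\ge1$, then
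$$\mathcal R/K\to0\quad\Longleftrightarrow\quad \delta\Delta\to\infty\ \text{ and }\ \delta\Delta^2\Lambda\to\infty. \tag{4}$$
In that case $N$ is estimated with vanishing relative error whenever it is of order $K$.

For general spaces we use the following assumption.

**(A1)** The class $\mathcal D$ is countable, and there are $A_0,d\ge1$ with the following property. For every probability measure $P$ and every $r\in(0,1]$, there is a subclass of at most $A_0r^{-d}$ sets such that each $A\in\mathcal D$ satisfies $P(A\triangle A')\le r$ for some member $A'$.

Every countable class of VC dimension $d$ satisfies (A1) [11]. So does every countable class that picks out $O(n^d)$ subsets of any $n$ points [17, Chapter 5]. This includes the half-spaces of $\mathbb R^d$ with rational coefficients, which define the same distance as all closed half-spaces.

**Theorem 2.** *For each $d$ there is $\kappa<\infty$ such that the following holds along any sequence of problems with $\Lambda\to\infty$ and $\delta\ge\Lambda^\kappa$.*

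*(a) Suppose that (A1) holds with fixed $A_0$ and $d$. Then $\mathcal R/K\to0$ if $d<3$ and $\eta\Lambda\to\infty$, or if $d\ge3$ and $\eta\ge\Lambda^{-3/d}(\log\Lambda)^6$.*

*(b) For half-spaces in $\mathbb R^d$, $\mathcal R/K\to0$ only if $\eta\,\Lambda^{\min(1,3/d)}\to\infty$.*

The next result shows that these counts cannot come from a segmentation. For comparison, $K$ equally spaced points come within $T/K$ of every change without using the data.

**Proposition 1.** *In the setting of Theorem 1, suppose that $\eta\le1$ and $K/M\to0$, and let $\omega=o(T/K)$. There are priors on $\mathcal P$ with $N=2\lfloor K/2\rfloor$ under which, for every procedure reporting at most $K$ locations, the expected fraction of change-points within $\omega$ of a reported location tends to zero.*

For example, take $\delta\asymp\sqrt T$, $K\asymp M^{3/4}$ and $\delta\Delta^2=(\log T)^{-1/2}$. Localization then fails already on the line. For half-spaces, counting with error $o(K)$ is possible in dimensions $d\le5$ and impossible in dimensions $d\ge6$.

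**Comparison with earlier work.** When $K\ge M^{1/2+\epsilon}$ and $\delta\Delta\to\infty$, (4) replaces the requirement $\delta\Delta^2\gtrsim\log T$ of [1, 16] by $\delta\Delta^2\gg1/\log(T/\delta)$. Those papers deliver more under their stronger condition, namely the exact number and the locations.

The closest results are parametric. Carpentier and Verzelen [5] find a reciprocal logarithmic threshold for the sparsity of a Gaussian vector. Vinayak et al. [21] find analogues of both terms in (4) when estimating a population of binomial parameters. Polynomial approximation and moment matching are used here as in [15, 22], and the lower bound of Theorem 1 follows that established route. The main new parts are the upper bound of Theorem 1, which is uniform over all laws with no logarithmic loss in $\psi$, and both parts of Theorem 2.

Several devices are borrowed. Comparing lags to estimate a sum of squared jumps appears in [18], and multiscale partitions by sample points in [9]. Lemma 4(b) adapts an idea from the quantum collision algorithm of [2]. Lemma 7 is an exactly orthogonal version of the nearly orthogonal ridge functions of [19]. We use the Coppersmith–Rivlin inequality as in [3].

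## 3 Computational complexity and practicalities

**Computational cost.** On the line, evaluating $W$ involves sorting, binary searches and updates by sparse vectors. Hence (2) takes $O(T\log T)$ comparisons and arithmetic operations. We make no efficiency claim for general VC classes.

**Parameter choice.** The estimators take $\delta$, $\Delta$ and $K$ as inputs. On the line, the estimator in Step 2 of the proof of Theorem 1 satisfies $\mathbb E\hat N\le N$ and $\operatorname{Var}\hat N\le288Me^{\Lambda/2}$ even if the supplied $\Delta$ and $K$ are wrong. Therefore $\hat N-17(Me^{\Lambda/2}/\alpha)^{1/2}$ is a level $1-\alpha$ lower confidence bound under the spacing condition alone. The constants in our constructions are large, and we report no simulations.

## 4 Discussion

When changes are frequent, counting them needs much less signal than locating them. How much less depends on the class of sets on which they are detectable.

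Three questions remain open. The first is whether the factor $(\log\Lambda)^6$ in Theorem 2 can be removed. The second is what replaces the condition $\delta\Delta\to\infty$ for a general VC class when $\delta<\Lambda^\kappa$. The third is whether the thresholds can be reached without a known lower bound on the spacing.

## Appendix A: Outline of the proofs

By Lemma 1, the sum (2) can afford a second moment of $e^{\Lambda/2}$ for $W$. On the line, Lemma 5 obtains a constant gap in $w$ from about $g/\Delta$ observations, with log second moment of order $1/(g\Delta)$, for any $g\ge1$. Multiplying independent copies gives the exponent $\psi$. A direct dyadic decomposition of the KS distance would lose a power of $\log(1/\Delta)$. The two vectors of Lemma 4 avoid this by making the costs of the levels summable.

The exponent $3/d$ arises informally as follows. Discrepancies on sets of mass well below $\eta$ can be found by an ordinary test. This leaves about $k=\eta^{-d}$ directions, the finest of which carry a signal of about one standard error. A preliminary test with error probability $e^{-J}$ confines the squared norm of the signal to $[0,\sqrt{kJ}]$. On that interval, a polynomial of degree $J$ can separate zero from values above $\sqrt{kJ}/J^2$. Hence $J\approx k^{1/3}$, and the variance constraint $J\lesssim\Lambda$ gives $\eta\gtrsim\Lambda^{-3/d}$.

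# Supplementary Material

A *pair* is one observation from $F$ and one from $G$. We put $H=(F+G)/2$; a draw from $H$ is obtained from one pair and a fair coin. The Euclidean norm is $|\cdot|$, and $\mathsf T_D$ is the Chebyshev polynomial of degree $D$. For $\delta\ge8$ we have $m\ge\delta/16$ and $n\le8M$.

## S1 Preliminary lemmas

**Lemma 1.** *Suppose that $\mathbb EW^2\le e^B$ whenever the two samples are i.i.d. from mixtures of the segment laws. Then*
$$\mathbb E\hat N=\sum_{j=1}^N\{w(F_{j+1},F_{j+1})-w(F_j,F_{j+1})\},\qquad\operatorname{Var}\hat N\le36ne^B.$$

*Proof.* Let $i_j=\lceil r_j/(2m)\rceil$. Since $\delta\ge8m$, we have $i_1\ge4$, $i_{j+1}\ge i_j+4$ and $i_N\le n-3$. Every block other than the $i_j$ lies within one segment.

Suppose that a fraction $p\in(0,1)$ of block $i_j$ comes from $F_j$. The segment labels of $Z_{i_j}$ are distributed as the first $m$ of $2m$ Bernoulli$(p)$ variables conditioned to sum to $2mp$. Their density relative to i.i.d. labels is at most
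$$\frac{\max_k\mathbb P\{\mathrm{Bin}(m,p)=k\}}{\mathbb P\{\mathrm{Bin}(2m,p)=2mp\}}\le\frac{\{\pi/(8mp(1-p))\}^{1/2}}{\{16mp(1-p)\}^{-1/2}}<3.$$
Here the numerator is bounded by Fourier inversion and the denominator by Stirling's formula.

Each evaluation of $W$ in (2) involves at most one such block, so each summand has second moment at most $12e^B$. Summands whose indices are congruent modulo three are independent. This gives the variance bound.

The $i$th summand has mean zero if $Z_{i-1}$ and $Z_i$ have the same law. Only $i=i_j$ and $i=i_j+1$ remain. Since $W(Z_{i_j},Z_{i_j+1})$ and $W(Z_{i_j},Z_{i_j+2})$ have the same mean, these two summands together have mean $w(F_{j+1},F_{j+1})-w(F_j,F_{j+1})$. ∎

**Lemma 2.** *Let $\xi$ have mean $y$ and covariance $\Sigma$, and let $\sigma$ be the Frobenius norm of $\Sigma$. Then $|Q_J|\le\prod_{i\le2J}(1+|\xi_i|)$, and $\mathbb EQ_J=1$ if $y=0$. If $|y|\le1$, then*
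$$0\le\mathbb EQ_J\le\min\Big\{1,\frac4{J^2|y|^2}\Big\},\qquad\mathbb EQ_J^2\le(1+3\sigma)^{2J}.$$

*Proof.* Each update multiplies $\max(|a|,|v|)$ by at most $1+|\xi_i|$, which gives the first claim.

Write $y=\beta e$ with $|e|=1$ and $0\le\beta\le1$. By independence, the means follow the recursion with every $\xi_i$ replaced by $y$. Hence $\mathbb Ea_j=\cos j\theta$, where $\sin(\theta/2)=\beta/2$. Fejér's identity gives
$$\mathbb EQ_J=\frac{\sin^2(J\theta/2)}{J^2\sin^2(\theta/2)},$$
read as one at $\theta=0$. The claims on the mean follow, as does the claim on the second moment when $\sigma=0$.

For $\sigma>0$, write $v=be+v^\perp$, let $\Pi$ be the projection onto $e^\perp$, and put
$$V_\pm(a,v)=a^2+b^2\pm\beta ab+\langle v^\perp,\Sigma v^\perp\rangle/\sigma .$$
The sum of the first three terms is at least $(1-\beta^2/4)\max(a^2,b^2)$. Direct expansion gives
$$\mathbb EV_+(a-\langle\xi,v\rangle,v)=V_-(a,v)+\langle v,\Sigma v\rangle\le(1+3\sigma)V_-(a,v),$$
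because $\langle v,\Sigma v\rangle\le2\sigma b^2+2\langle v^\perp,\Sigma v^\perp\rangle$. Similarly,
$$\mathbb EV_-(a,v+a\xi)=V_+(a,v)+a^2\{\langle e,\Sigma e\rangle+\operatorname{tr}(\Sigma\Pi\Sigma\Pi)/\sigma\}\le(1+3\sigma)V_+(a,v),$$
because the expression in braces is at most $2\sigma$. Initially,
$$\mathbb EV_-(a_0,v_0)\le1-\beta^2/4+\sigma/2\le(1-\beta^2/4)(1+3\sigma).$$
Thus $\mathbb Ea_j^2\le(1+3\sigma)^{2j}$. Finally, $Q_J$ is a convex combination of the $a_j$. ∎

**A design for the lower bounds.** Fix a law $P_*$. Call $f$ *admissible* if $|f|\le1$, $\int f\,dP_*=0$, and either $f=0$ or $\|fP_*\|_{\mathcal D}\ge\Delta$.

The *slots* are the time intervals $((2i-1)\delta,2i\delta]$ for $1\le i\le M'=\lfloor(M-1)/2\rfloor$. Form $K'=\min(\lfloor K/2\rfloor,M')$ disjoint groups of $n'=\lfloor M'/K'\rfloor$ consecutive slots. Since $M'\ge M/5$,
$$K'\ge K/5,\qquad K'/n'\le5K^2/(2M). \tag{S1}$$
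In each group, one uniformly chosen slot receives a law $(1+f)P_*$ with $f$ admissible. All other observations have law $P_*$. Every resulting model belongs to $\mathcal P$, and $N$ is twice the number of groups with $f\ne0$.

**Lemma 3.** *Let $\nu_0,\nu_1$ be finitely supported priors on admissible functions. Put $\gamma=|\nu_0\{0\}-\nu_1\{0\}|$ and*
$$\chi=\sum_{j=1}^\delta\binom\delta j\Big\|\int f^{\otimes j}\,d(\nu_1-\nu_0)\Big\|^2_{L^2(P_*^{j})}.$$
*If $\chi\le4M/K^2$ and $K\gamma^2\ge7680$, then $\mathcal R\ge K\gamma/640$.*

*Proof.* Let $q=1/16$. Under hypothesis $b\in\{0,1\}$, each group independently draws $f$ from $\nu_b$ with probability $q$, and takes $f=0$ otherwise.

The likelihood ratio $L_b$ of a group relative to pure $P_*$ data is at least $1/2$. Under pure $P_*$ data, independence of the slots gives $\mathbb E(L_1-L_0)^2=q^2\chi/n'$. By (S1), the chi-squared divergence between the two hypotheses is at most
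$$(1+2q^2\chi/n')^{K'}-1\le e^{0.1}-1.$$
Their total variation distance is therefore at most $1/6$.

Put $a=K'q\gamma/2$. The two means of $N$ differ by $4a$, and both variances are at most $4K'q$. Since $K'q\gamma^2\ge96$, Chebyshev's inequality gives $\mathbb P_b(|N-\mathbb E_bN|>a)\le1/6$. An estimator with maximal risk $R'$ thus satisfies
$$\mathbb P_b(|\tilde N-\mathbb E_bN|<2a)\ge5/6-R'/a .$$
These events are disjoint for $b=0,1$, so $2(5/6-R'/a)\le7/6$. Hence $R'\ge a/4\ge K\gamma/640$. ∎

We construct the priors as follows. Suppose that $z_i>0$ are distinct and
$$p(0)=\sum_i\lambda_ip(z_i)\quad\text{for all polynomials $p$ of degree at most }D. \tag{S2}$$
Take the signed measure with mass $1$ at zero and mass $-\lambda_i$ at $z_i$, and normalize its positive and negative parts. These two probability measures have the same first $D$ moments. Their masses at zero differ by $2/(1+\sum|\lambda_i|)\ge1/\sum|\lambda_i|$.

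## S2 Proof of Theorem 1

For a finite partition into cells $I$, write $x=(F(I)-G(I))_I$, $h_I=H(I)$ and $h^*=\max_Ih_I$.

**Lemma 4.** *For every integer $s\ge1$ there are two random vectors $\xi$, depending only on cell memberships and coin tosses, with the following properties. In both cases the mean $y$ satisfies $|y|\le1$ for all $F,G$, and $y=0$ if $F=G$.*

*(a) The first uses $s$ pairs and has $\sigma\le s^{-1/2}$. If $s=1$ or $h^*\le1/(4s)$, then $|y|\ge s^{1/2}|x|/3$.*

*(b) The second uses $2s$ pairs and has $\sigma\le e^{Cs}$. If $h^*\le1/(9s^3)$, then $|y|\ge s^{3/2}|x|/2$.*

*Proof.* (a) Let $\sqrt{2s}\,\xi_I$ be the indicator that $I$ contains a point of the $F$-sample, minus the corresponding indicator for the $G$-sample. Then $|\xi|\le1$ and
$$\sqrt{2s}\,y_I=(1-G(I))^s-(1-F(I))^s.$$
Under the stated condition, the mean value theorem shows that the right side has modulus at least $s|x_I|/2$.

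Let $\pi_I$ be the probability that $I$ contains exactly one point of the $F$-sample. Apply the Efron–Stein inequality to a linear combination of that sample's indicators, deleting one point at a time. It shows that their covariance is dominated by $\operatorname{diag}(\pi_I)$. Its Frobenius norm is therefore at most $(\sum\pi_I)^{1/2}\le\sqrt s$. The same holds for the other sample, so $\sigma\le s^{-1/2}$.

(b) Define the polynomial $u(z)=\sum_{j=0}^su_jz^j$ by
$$u(\sin^2\varphi)=\frac{\sin((2s+1)\varphi)}{\sin\varphi}.$$
Then $zu(z)^2\le1$ on $[0,1]$. Up to sign, the $u_j$ are the coefficients of $\mathsf T_{2s+1}$, so $\sum|u_j|\le3^{2s+1}$.

Let $A$ be the union of the cells containing $s-1$ draws from $H$. With further draws $O_1,\dots,O_s$ from $H$ and one further pair $(X,Y)$, put
$$\xi_I=\frac{\sqrt s}2\,(1_{X\in I}-1_{Y\in I})\,1_{I\not\subset A}\sum_{j=0}^su_j\prod_{i\le j}1_{O_i\in A\cup I}.$$
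At most two coordinates are non-zero, so $\sigma\le\mathbb E|\xi|^2\le e^{Cs}$. Moreover,
$$y_I=\tfrac12\sqrt s\,x_I\,\mathbb E\big[1_{I\not\subset A}\,u(H(A\cup I))\big].$$

Let $I_1,\dots,I_s$ be i.i.d. cells with probabilities $h_I$, and let $A'$ be their union. Jensen's inequality, the bound $|x_I|\le2h_I$ and exchangeability give
$$|y|^2\le s\,\mathbb E\big[h_{I_s}1_{\{I_s\text{ occurs once}\}}u(H(A'))^2\big]=\mathbb E\Big[u(H(A'))^2\sum_{i=1}^sh_{I_i}1_{\{I_i\text{ occurs once}\}}\Big].$$
The inner sum is at most $H(A')$, so $|y|\le1$.

If $h^*\le1/(9s^3)$, then $H(A\cup I)\le(2s+1)^{-2}$. The corresponding angle satisfies $(2s+1)\varphi\le\pi/2$, and so $u(H(A\cup I))\ge4s/\pi$. Since $\mathbb P(I\not\subset A)\ge8/9$, the lower bound on $|y|$ follows. ∎

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every $g\ge1$, some randomized rank statistic $W$ of at most $C_0g/\Delta$ pairs satisfies, for all continuous $F,G$,*
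$$0\le w(F,G)\le1,\qquad w(F,F)=1,\qquad\mathbb EW^2\le\exp\{C_0/(g\Delta)\},$$
*and $w(F,G)\le2/3$ whenever the KS distance between $F$ and $G$ is at least $\Delta$.*

*Proof.* **Construction.** Let $L$ be the least integer with $2^L-1\ge8/\Delta$, so that $2^L\le18/\Delta$. Take $2^L-1$ draws from $H$. Denote their order statistics by $R_i$, with $R_0=-\infty$ and $R_{2^L}=\infty$. For $1\le\ell\le L$, the partition at level $\ell$ has the $2^\ell$ cells
$$(R_{(i-1)2^{L-\ell}},\,R_{i2^{L-\ell}}],\qquad 1\le i\le2^\ell .$$
Put
$$t_\ell=\max\{1,\lfloor(2^{\ell/2}/36)^{1/48}\rfloor\},\qquad S_0=\sum_{\ell\ge1}t_\ell^{-1}<\infty,\qquad\tau_\ell=\frac\Delta{2S_0t_\ell}.$$
Note that $t_\ell^{24}\tau_\ell\le1$ for $\ell\le L$. Using fresh pairs at each level, and writing $t=t_\ell$ and $\tau=\tau_\ell$, let $W_\ell=Q_J$ with the following choices.

- If $g\ge t^6$, each $\xi_i$ is the average of $\lfloor g/t^6\rfloor$ copies of the vector in Lemma 4(a), with $s=t^8$, and $J=\lceil12/(t^4\tau)\rceil$. Here $\sigma\le2t^2/g$.
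- If $g<t^6$, each $\xi_i$ is the vector in Lemma 4(b), with $s=t^{16}$, and $J=\lceil8/(t^{24}\tau)\rceil$. Here $Js\le9/(t^8\tau)\le9/(gt^2\tau)$.

In both cases the level uses at most $Cg/(t^2\tau)$ pairs. By Lemma 2, its conditional second moment given the $R_i$ is at most $\exp\{C/(gt^2\tau)\}$.

Set $W=\prod_\ell W_\ell$. Given the $R_i$, the factors are independent and have means in $[0,1]$, all equal to one if $F=G$. Since $\sum_\ell(t_\ell^2\tau_\ell)^{-1}\le2S_0^2/\Delta$, every claim except the last follows.

**Separated laws.** The $H$-mass of a level-$\ell$ cell has a Beta$(2^{L-\ell},2^L-2^{L-\ell})$ law, whose third moment is at most $6\cdot2^{-3\ell}$. Therefore $h^*\le4\cdot2^{-\ell/2}$ at every level, except with probability at most $\frac6{64}\sum_\ell2^{-\ell/2}<1/4$. On this event, each level has $t_\ell=1$ or $h^*\le1/(9t_\ell^{48})$, so the relevant lower bound of Lemma 4 applies.

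Choose $z$ with $|F(z)-G(z)|\ge\Delta$, and let $R_i$ be the last of $R_0,\dots,R_{2^L-1}$ not exceeding $z$. Except with probability at most $(1-\Delta/4)^{2^L-1}<1/4$, we have $H((R_i,z])\le\Delta/4$. In that case $|F(R_i)-G(R_i)|\ge\Delta/2$.

By the binary expansion of $i$, the set $(-\infty,R_i]$ is a disjoint union of at most one cell from each level. Hence $|x|\ge\tau_\ell$ at some level $\ell$. At that level $J|y|\ge4$, so the conditional mean of $W_\ell$ is at most $1/4$. The two events hold together with probability at least $1/2$, and so $w(F,G)\le5/8$. ∎

**Proof of Theorem 1.**

**Step 1: reductions.** The estimator zero has risk at most $K$. It also gives the full upper bound when $\delta<8$, because $\psi$ is then bounded. So assume $\delta\ge8$ in Steps 2 and 3.

Break ties using independent uniform variables $U_t$, and let $\bar F$ be the average of the segment laws. The resulting ranks are almost surely those of $\bar F(X_t-)+U_t\bar F(\{X_t\})$. These variables have continuous laws, with KS distances at least as large as the original ones. We may therefore assume continuity.

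**Step 2: upper bound when $\eta\le\Lambda$.** Put $B=\min(m,\Lambda/2)$ and $g=\sqrt{m/B}$. Let $W$ be the product of $k=\lfloor\Delta\sqrt{mB}/C_0\rfloor$ copies of the statistic in Lemma 5, computed on disjoint sets of pairs. It uses at most $m$ pairs, and $\mathbb EW^2\le e^B$. Since $M=K^2e^{-\Lambda}$, Lemma 1 gives
$$\mathbb E|\hat N-N|\le K(2/3)^k+17Ke^{-\Lambda/4}.$$
In this case $\psi\le2\min(\delta\Delta,\sqrt{\eta\Lambda})\le2\Lambda$ and $k\ge c\psi-1$. Both terms are therefore at most $CKe^{-c\psi}$.

**Step 3: upper bound when $\eta>\Lambda$.** Now $\psi\le2\eta$, and a thresholding estimator suffices. Let $Y_i$ indicate that the empirical KS distance between $Z_{i-1}$ and $Z_{i+1}$ exceeds $\Delta/2$. Put
$$\tilde N=\sum_{i=3}^{n-1}\{Y_i(1-Y_{i-1})-\alpha\},$$
where $\alpha$ is the mean of $Y_i(1-Y_{i-1})$ for i.i.d. continuous data. It depends only on $m$ and $\Delta$.

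Let $p_0=4e^{-m\Delta^2/8}$. The Dvoretzky–Kiefer–Wolfowitz inequality shows that $\alpha\le p_0$. It also shows that, except with probability $3p_0$, we have $Y_{i_j}=1$ and $Y_{i_j\pm2}=0$. In that case the four terms $Y_i(1-Y_{i-1})$ with $i_j-1\le i\le i_j+2$ sum to one. Their sum always lies in $\{0,1,2\}$.

All remaining summands are centred, have variance at most $p_0$, and are independent within residue classes modulo four. Hence
$$\mathbb E|\tilde N-N|\le7Kp_0+2\sqrt{np_0}\le C(K\vee\sqrt M)e^{-c\eta}.$$

**Step 4: lower bound when $\Lambda<16e^3\eta$.** Let $P_*$ be uniform on $[0,1]$. Let $f_\theta$ equal $\theta$ on the left half and $-\theta$ on the right half. It is admissible when $2\Delta\le|\theta|\le1$.

First compare pure $P_*$ data with the model in which one fixed slot carries $f_{2\Delta}$. Their squared Hellinger affinity is at least $(1-2\Delta^2)^\delta\ge e^{-4\eta}$. Le Cam's two-point inequality gives, for all parameter values,
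$$\mathcal R\ge e^{-4\eta}/2. \tag{S3}$$

Next let $K_1=\lfloor\min(K,\sqrt Me^{-2\eta}/5)\rfloor$. If $K_1\ge2$, use the design of Section S1 with $K_1$ in place of $K$, and with $f_{2\Delta}$ in every group. Its chi-squared divergence from pure $P_*$ data is at most $(1+e^{4\eta}/n')^{K'}-1\le e^{0.1}-1$. The values of $N$ are $2K'$ and $0$, so $\mathcal R\ge5K'/6\ge K_1/6$. If $K_1<2$, then $\sqrt Me^{-2\eta}<10$ and we use (S3). In both cases,
$$\mathcal R\ge c\min(K,\sqrt Me^{-6\eta}).$$
Since $K\vee\sqrt M=\sqrt Me^{\Lambda/2}$, this proves the lower bound when $\Lambda<16e^3\eta$.

**Step 5: lower bound when $\Lambda\ge16e^3\eta$.** If $\Lambda\ge\delta$, take $D=\delta$ and $\rho=1$. Otherwise take $D=\lceil\Lambda\rceil$ and $\rho^2=D/(e^3\delta)$. In both cases $4\Delta\le\rho\le1$ and $D\Delta/\rho\le C(\psi+1)$.

Lagrange interpolation at the $D+1$ Chebyshev extremal points of $[4\Delta^2,\rho^2]$ gives (S2). The weights alternate in sign, so
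$$\sum|\lambda_i|=\mathsf T_D\Big(\frac{\rho^2+4\Delta^2}{\rho^2-4\Delta^2}\Big)\le\Big(\frac{\rho+2\Delta}{\rho-2\Delta}\Big)^D\le e^{8D\Delta/\rho}.$$
Turn the two resulting laws of $z$ into priors on $f_\theta$ by setting $\theta=\pm\sqrt z$ with a fair sign. Then $\gamma\ge ce^{-C\psi}$.

If $\Lambda\ge\delta$, all the relevant moments match and $\chi=0$. Otherwise,
$$\chi\le\sum_{j>D}(e\delta\rho^2/j)^j\le e^{-D}\le M/K^2.$$
If $K\gamma^2\ge7680$, apply Lemma 3. If not, (S3) gives $\mathcal R\ge cK\gamma^2e^{-4\eta}$. Either way $\mathcal R\ge cKe^{-C\psi}$. ∎

## S3 Proof of Theorem 2

We use the following maximal inequality [6, Corollary 5.1]. Let $\mathcal F$ be a countable class of functions bounded by one. Suppose that its $L^2$ covering numbers at radius $r\le1$ are at most $(a/r)^v$ under every finitely supported probability measure. If $\sup_{\mathcal F}\int f^2dP\le s\le1$, then the empirical measure $P_k$ of $k$ observations satisfies
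$$\mathbb E\sup_{\mathcal F}\Big|\int f\,d(P_k-P)\Big|\le C_{a,v}\Big\{\sqrt{\frac{s\log(e/s)}k}+\frac{\log(e/s)}k\Big\}. \tag{S4}$$
Under (A1), this applies to differences and to products of two indicators of sets in $\mathcal D$.

**Lemma 6.** *Assume (A1) with $d>2$, and fix $\epsilon\in(0,1/4)$. There is $\kappa_0$, depending only on $d$, such that the following holds. If $\eta_0=m\Delta^2$ is small enough and $m\ge\eta_0^{-\kappa_0}$, then some statistic $W$ of $m$ pairs satisfies*
$$|w(F,F)-1|\le4\epsilon,\qquad|w(F,G)|\le2\epsilon\ \text{ if }\|F-G\|_{\mathcal D}\ge\Delta,$$
*and, for all $F,G$,*
$$\log\mathbb EW^2\le C\big\{\eta_0^{-1}+\eta_0^{-d/3}(\log\eta_0^{-1})^{(d+14)/3}\big\}. \tag{S5}$$
*The constant $C$ and the required smallness of $\eta_0$ depend only on $A_0,d,\epsilon$.*

*Proof.* **Step 1: parameters.** Let $L$ be the least positive integer with $L2^{-L}\le c_1\eta_0$, so that $2^L\le C\eta_0^{-1}\log\eta_0^{-1}$. For $1\le\ell\le L$, put
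$$k_\ell=A_02^{\ell d},\qquad\mu_\ell^2=\frac{\eta_02^\ell}{1000\,\ell^6},\qquad J_\ell=\Big\lceil C_3\Big(\frac\ell{\mu_\ell^2}+\frac{(k_\ell\ell)^{1/3}}{\mu_\ell^{4/3}}\Big)\Big\rceil,$$
$$u_\ell=C_1\ell J_\ell,\qquad\rho_\ell^2=C_2\big(u_\ell+\sqrt{k_\ell u_\ell}\big),\qquad b^2=2^Lk_L .$$
The constant $c_1$ is small and $C_1,C_2$ are large, as required below. We then take $C_3$ large enough that
$$4\rho_\ell^2\le\epsilon J_\ell^2\mu_\ell^2. \tag{S6}$$

For small $\eta_0$, the quantities $L,k_\ell,J_\ell,u_\ell,b$ are bounded by a power of $1/\eta_0$ that depends only on $d$. By choosing $\kappa_0$ large, we may therefore assume that $m$ exceeds any fixed polynomial in them. Also, because $d>2$,
$$\sum_\ell u_\ell\le C\sum_{\ell\le L}\Big\{\ell+\frac{\ell^82^{-\ell}}{\eta_0}+\frac{\ell^{16/3}2^{\ell(d-2)/3}}{\eta_0^{2/3}}\Big\}$$
is bounded by the right side of (S5).

**Step 2: a pilot sample.** Let $\hat H$ be the empirical measure of $\lfloor m/4\rfloor$ draws from $H$. By (A1), choose $2^{-\ell}$-nets $\mathcal N_\ell$ under $\hat H$, of sizes at most $k_\ell$. Give each $A\in\mathcal N_\ell$ a nearest parent $A'\in\mathcal N_{\ell-1}$, with $A'=\emptyset$ when $\ell=1$. For $A\in\mathcal D$, let $\pi A$ be a nearest member of $\mathcal N_L$. Define
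$$\Phi_\ell=(1_A-1_{A'})_{A\in\mathcal N_\ell},\qquad\Gamma_\ell=\int\Phi_\ell\Phi_\ell^\top d\hat H+2^{-\ell}I,\qquad\zeta_\ell=\Gamma_\ell^{-1/2}\Phi_\ell .$$
Then $|\zeta_\ell|\le b$, and the diagonal entries of $\Gamma_\ell$ are at most $3\cdot2^{-\ell}$.

Call the pilot *good* if $|(\hat H-H)(A_1\cap A_2)|\le1/(4b^2)$ for all $A_1,A_2\in\mathcal D$. By (S4) and the bounded differences inequality, it is bad with probability at most $\exp(-cm/b^4)$.

For a good pilot, each entry of $\int\Phi_\ell\Phi_\ell^\top d(H-\hat H)$ has modulus at most $b^{-2}$. The operator norm of this matrix is thus at most $2^{-L}$. Consequently,
$$\int\zeta_\ell\zeta_\ell^\top dH\preceq I,\qquad H(A\triangle\pi A)\le2\cdot2^{-L}\ \text{ for all }A\in\mathcal D. \tag{S7}$$
Steps 3 and 4 are conditional on a good pilot.

**Step 3: one level.** We drop the subscript $\ell$ from the parameters. Use three fresh groups of $n_\ell=\lfloor m/(10\ell^2)\rfloor$ pairs; over all levels this takes at most $m/2$ pairs. Put
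$$z=\sqrt{n_\ell}\int\zeta\,d(F-G),\qquad y=z/\rho,\qquad\bar y=\max(1,|y|).$$
Let $U$ and $U'$ be the sums $n_\ell^{-1/2}\sum\{\zeta(X_i)-\zeta(Y_i)\}$ over the first and second groups. Each has mean $z$ and covariance at most $2I$.

Take $2J$ disjoint parts of the third group, each of size $\lfloor n_\ell/(2J)\rfloor$. Let $\xi_i$ be $\sqrt{n_\ell}/\rho$ times the average of $\zeta(X)-\zeta(Y)$ over part $i$. Set
$$W_\ell=1_{\{\langle U,U'\rangle\le\rho^2/2\}}\,Q_J .$$
The two factors are independent. We have $\mathbb E\xi_i=y$ and $\mathbb E|\xi_i|^2\le|y|^2+8Jk/\rho^2\le|y|^2+k$. For large $C_1$, the first bound in Lemma 2 therefore gives
$$\mathbb EQ_J^2\le(2+2k+2|y|^2)^{2J}\le e^{u\bar y/2}. \tag{S8}$$

For a unit vector $v$ and $0<s\le n_\ell/b^2$, Bernstein's inequality gives $\mathbb P(|\langle v,U-z\rangle|>5\sqrt s)\le2e^{-s}$. Apply this to $U$ and to $U'$ in the direction of $z$. Apply it also to $U$ on a $1/2$-net of the unit sphere, of size at most $5^k$, and conditionally to $U'$ in the direction of $U-z$. If $t+2k\le n_\ell/b^2$, we obtain, with probability at least $1-8e^{-t}$,
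$$\big|\langle U,U'\rangle-|z|^2\big|\le C\big(|z|\sqrt t+\sqrt{kt}+t\big).$$
Take $t=u\bar y$. This is allowed by Step 1, because $\bar y\le2b\sqrt{n_\ell}$. For large $C_2$, the right side is at most $\rho^2\bar y^2/4$. There are three consequences.

- If $F=G$, then $1-8e^{-u}\le\mathbb EW_\ell\le1$.
- If $|y|>1$, the indicator equals one with probability at most $8e^{-u\bar y}$. By (S8), $\mathbb EW_\ell^2\le8e^{-u/2}\le\epsilon^2$ for large $C_1$.
- If $|y|\le1$, Lemma 2 gives $0\le\mathbb EW_\ell\le\min\{1,4\rho^2/(J^2|z|^2)\}$.

Together with (S6) and (S8), these show that in all cases
$$|\mathbb EW_\ell|\le1,\qquad\mathbb EW_\ell^2\le e^{u_\ell},\qquad|\mathbb EW_\ell|\le\epsilon\ \text{ if }|z|\ge\mu_\ell. \tag{S9}$$

**Step 4: combining the levels.** Let $\hat F,\hat G$ be the empirical laws of a further $\lfloor m/4\rfloor$ pairs. Let $W_0$ be the indicator that
$$\sup_{A\in\mathcal D}\Big|\int(1_A-1_{\pi A})\,d(\hat F-\hat G)\Big|\le\Delta/4 .$$
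By (S4) and (S7), the expected uniform sampling error in these integrals is at most $C(L2^{-L}/m)^{1/2}$. This is at most $\epsilon\Delta/4$ for small $c_1$. The error is thus less than $\Delta/4$ with probability at least $1-\epsilon$.

Set $W=\prod_{\ell=0}^LW_\ell$. Its conditional second moment is at most $\exp(\sum u_\ell)$. If $F=G$, its conditional mean lies in $[1-2\epsilon,1]$, since $\sum8e^{-u_\ell}\le\epsilon$ for large $C_1$.

Now suppose that $\|F-G\|_{\mathcal D}\ge\Delta$. If $\sup_A|\int(1_A-1_{\pi A})\,d(F-G)|\ge\Delta/2$, then $\mathbb EW_0\le\epsilon$. Otherwise, telescoping along parents shows that, for some $\ell$, a coordinate of $\int\Phi_\ell\,d(F-G)$ has modulus at least $\Delta/(4\ell^2)$. By the Cauchy–Schwarz inequality and the bound on the diagonal of $\Gamma_\ell$, that level has
$$|z|^2\ge\frac{n_\ell\Delta^22^\ell}{48\ell^4}\ge\mu_\ell^2 .$$
In either case, (S9) shows that the conditional mean of $W$ has modulus at most $\epsilon$.

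**Step 5: a bad pilot.** For every pilot, Lemma 2 gives $|W|\le(1+2b\sqrt m)^{2\sum J_\ell}$. Both the probability of a bad pilot and its contribution to $\mathbb EW^2$ are therefore at most
$$\exp\Big\{4\sum_\ell J_\ell\log(1+2b\sqrt m)-cm/b^4\Big\}\le\epsilon^2,$$
by Step 1. Its contribution to $\mathbb E|W|$ is at most $\epsilon$, and the lemma follows. ∎

**Lemma 7.** *Let $\mathcal D$ be the half-spaces of $\mathbb R^d$. There are a law $P_*$ and a constant $c_2>0$, depending only on $d$, with the following property. For every integer $R\ge1$, there are $k=\lceil c_2R^d\rceil$ functions $\phi_i$, centred and orthonormal in $L^2(P_*)$, such that $|\phi_i|\le3\sqrt R$ and*
$$\Big\|\Big(\sum_i\theta_i\phi_i\Big)P_*\Big\|_{\mathcal D}\ge\frac{c_2}{\sqrt R}\max_i|\theta_i|\qquad\text{for all }\theta\in\mathbb R^k .$$

*Proof.* Let $P_*$ be a product of rescaled Fejér densities, chosen so that its characteristic function vanishes outside the ball of radius $1/4$.

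Choose at least $cR^{d-1}$ unit vectors $e_a$ with $|e_a\pm e_{a'}|\ge1/R$ for $a\ne a'$. The frequency vectors $\lambda e_a$, for integers $\lambda$ with $|\lambda|\ge R$, are then at distance at least one from each other and from zero.

For $0\le j\le2R$, put $t_j=2\pi j/(2R+1)$ and
$$p_j(t)=\sqrt{\tfrac2{2R+1}}\sum_{\lambda=2R}^{4R}\cos\lambda(t-t_j),\qquad\phi_{a,j}(x)=p_j(\langle e_a,x\rangle).$$
The $p_j$ are orthonormal over a period. By the separation of the frequencies, the $\phi_{a,j}$ are centred and orthonormal under $P_*$. They are bounded by $3\sqrt R$, and there are at least $cR^d$ of them.

Let $V$ be the de la Vallée Poussin kernel whose Fourier coefficients equal one on $[-R,R]$ and vanish outside $(-2R,2R)$. Its mean modulus over a period is at most three. Put
$$q_j(t)=\sqrt{\tfrac2{2R+1}}\cos(3R(t-t_j))\,V(t-t_j).$$
The frequencies of $q_j$ have modulus between $R$ and $5R$, and the mean of $q_jp_{j'}$ over a period is $1_{j=j'}$. By Bernstein's inequality for trigonometric polynomials, the mean of $|q_j'|$ is at most $15\sqrt R$.

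Let $h(t)=\{\sin(t/8)/(t/8)\}^2$, whose Fourier transform is supported in $[-1/4,1/4]$. Both $h$ and $h'$ are $O((1+t^2)^{-1})$. Hence $hq_j$ has total variation at most $C\sqrt R$ on $\mathbb R$.

For $f=\sum\theta_{a,j}\phi_{a,j}$, the separation of the frequencies gives
$$\int(hq_j)(\langle e_a,x\rangle)f(x)\,dP_*(x)=\theta_{a,j}\int h(\langle e_a,x\rangle)\,dP_*(x).$$
The last integral is bounded below uniformly in $e_a$, by positivity and compactness of the sphere. After integration by parts, the left side has modulus at most $C\sqrt R\,\|fP_*\|_{\mathcal D}$. Taking $c_2$ small and keeping $k$ of the functions completes the proof. ∎

**Proof of Theorem 2.**

**Part (a).** Replacing $d$ by $\max(d,5/2)$, we may assume that $d>2$. Take $\kappa=\max(\kappa_0+1,6)$ and fix $\epsilon$.

Decreasing $\Delta$ only enlarges $\mathcal P$. Since $m\Delta^2\ge\eta/16$, we may eventually arrange that
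$$\eta_0=C'/\Lambda\quad\text{if }d<3,\qquad\eta_0=\Lambda^{-3/d}(\log\Lambda)^6/16\quad\text{if }d\ge3,$$
where $C'$ is a large constant. Then $\eta_0\to0$ and $m\ge\eta_0^{-\kappa_0}$, so Lemma 6 applies.

The right side of (S5) is eventually at most $\Lambda/2$. For $d<3$ this follows from the choice of $C'$, and for $d\ge3$ from $(d+14)/3<2d$. Lemma 1 now gives
$$\mathcal R\le6\epsilon K+17Ke^{-\Lambda/4}.$$
Since $\epsilon$ is arbitrary, $\mathcal R/K\to0$.

**Part (b).** For $d\le3$, place the distributions of Theorem 1 on a coordinate axis. If $\eta\Lambda$ is bounded along a subsequence, then so is $\psi$, and $\mathcal R/K$ stays away from zero.

Now let $d>3$, and suppose that $\eta\le a\Lambda^{-3/d}$ along a subsequence, for a constant $a$. Apply Lemma 7 with $R=\lfloor c_2^2\Lambda^{3/d}/a\rfloor$, so that $k\asymp\Lambda^3$. Put
$$D=\lceil\Lambda\rceil,\qquad S=\lfloor\sqrt{kD/7}\rfloor\asymp\Lambda^2.$$
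Eventually $D<S\le k$.

*The perturbations.* Given $s\in\{0,\dots,S\}$, choose a uniformly random $s$-subset $\mathcal S$ of $\{1,\dots,k\}$ and independent fair signs $\varepsilon_i$. Let
$$f=\delta^{-1/2}\sum_{i\in\mathcal S}\varepsilon_i\phi_i .$$
Since $\delta\ge\Lambda^6$, we have $|f|\le3S\sqrt{R/\delta}\to0$. If $s\ge1$, Lemma 7 gives $\|fP_*\|_{\mathcal D}\ge c_2/\sqrt{\delta R}\ge\Delta$. Thus every such $f$ is eventually admissible.

*The priors on $s$.* The Coppersmith–Rivlin inequality [7] states that a polynomial of degree $D<S$, bounded by one at the integers $1,\dots,S$, is bounded by $C\exp(CD^2/S)$ on $[1,S]$. By the extremal property of Chebyshev polynomials, its modulus at zero is then at most
$$C\exp(CD^2/S)\,\mathsf T_D\Big(1+\frac2{S-1}\Big)=O(1).$$
The Hahn–Banach theorem yields (S2) with nodes $1,\dots,S$ and $\sum|\lambda_i|=O(1)$. We obtain two laws of $s$ with the same first $D$ moments. They induce priors $\nu_0,\nu_1$ on $f$ with $\gamma$ bounded away from zero.

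*The divergence.* In the orthonormal tensor basis, each coefficient of $\delta^{j/2}\mathbb E(f^{\otimes j}\mid s)$ is either zero or
$$\frac{s(s-1)\cdots(s-t+1)}{k(k-1)\cdots(k-t+1)}\qquad\text{for some }t\le j/2.$$
The terms of $\chi$ with $j\le2D$ therefore vanish, as do those with $j$ odd. The coefficients are non-negative and non-decreasing in the integer $s$, so the norm of the tensor is largest at $s=S$.

Let $f,f'$ be independent draws with $s=S$, with index sets $\mathcal S,\mathcal S'$. Then $Y=\delta\int ff'\,dP_*$ is a sum of $|\mathcal S\cap\mathcal S'|$ fair signs. Using $\binom\delta j\le\delta^j/j!$, we get
$$\chi\le4\sum_{i>D}\frac{\mathbb EY^{2i}}{(2i)!}\le4e^{-2D}\,\mathbb E\cosh(eY)=4e^{-2D}\,\mathbb E(\cosh e)^{|\mathcal S\cap\mathcal S'|}.$$
The $t$th factorial moment of $|\mathcal S\cap\mathcal S'|$ is at most $(S^2/k)^t$. The last expectation is therefore at most $\exp\{(\cosh e-1)S^2/k\}\le e^D$, since $\cosh e<8$.

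Hence $\chi\le4e^{-D}\le4M/K^2$. As $K\to\infty$, Lemma 3 shows that $\mathcal R/K$ is bounded away from zero along the subsequence. ∎

## S4 Proof of Proposition 1

Use the design of Section S1 with $P_*$ uniform and with $f_{2\Delta}$ in every group. Eventually $K'=\lfloor K/2\rfloor$, and we have $n'\to\infty$ and $\delta n'\asymp T/K$.

Divide each group into $J$ bins of $n''=\lfloor n'/J\rfloor$ consecutive slots, and choose the perturbed slot uniformly among these bins' slots. Let $J\to\infty$ so slowly that $n''\to\infty$ and $\omega\le\delta n''$. Each reported location is within $\omega$ of at most three bins, so at most $3K$ bins are marked in this way.

The groups are independent. Within one group, let $L_i$ be the likelihood ratio given that bin $i$ contains the perturbed slot, and let $\bar L$ be the average of the $L_i$. Under pure $P_*$ data, the $L_i$ are i.i.d. with variance at most $e^{4\eta}/n''$. The expected total variation distance between the posterior law of the perturbed bin and the uniform law is therefore
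$$\frac1{2J}\sum_{i=1}^J\mathbb E_*|L_i-\bar L|\le\frac{e^2}{\sqrt{n''}} .$$
The expected fraction of groups whose perturbed bin is marked is thus at most $3K/(JK')+e^2/\sqrt{n''}$, which tends to zero. A change-point can be within $\omega$ of a reported location only if its bin is marked. ∎
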